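# Keep the Loops and Save Your Coins: Polylogarithmically Many Random Bits Suffice for Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVRG, Katyusha and their loopless variants draw fresh randomness in every iteration. Some randomness is essential: on ill-conditioned sums of $n$ functions, every deterministic method is slower by a factor of order $\sqrt n$. We show that almost all of it is unnecessary. For smooth finite sums on $\mathbb R^d$ with condition number $\kappa$, we construct linearly convergent methods whose *total* number of random bits is polylogarithmic in $n$, $\kappa$, $d$ and $\log(1/\varepsilon)$. With gradient calls alone, they attain the rate of loopless SVRG up to polylogarithmic factors, and that of loopless Katyusha up to a further, arbitrarily small power of $\kappa/n$. With gradient and proximal calls, they attain the optimal rate $(n+\sqrt{n\kappa})\log(1/\varepsilon)$ up to polylogarithmic factors. An analogous result holds for sums of monotone operators. Logarithmically many bits are necessary. All results are unconditional and hold for black-box functions.

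## 1 Introduction

Training a supervised model usually means minimizing an average of losses,

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

We work in the standard regime.

**Assumption 1.1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 1.2.** The average $f$ is $\mu$-strongly convex, with minimizer $x^*$. We write $\kappa=L/\mu$.

**What randomness buys.** Accelerated gradient descent [14] solves (1) with $O(n\sqrt\kappa\log\frac1\varepsilon)$ component gradients. SVRG [10] needs $O((n+\kappa)\log\frac1\varepsilon)$, and Katyusha [2] needs $O((n+\sqrt{n\kappa})\log\frac1\varepsilon)$. Woodworth and Srebro [21] proved that the first bound is essentially optimal among deterministic methods and the last among randomized ones. Their bounds hold even if the proximal operators of the $f_i$ are available.

**How much randomness is needed?** Kovalev, Horváth and Richtárik [11] replaced the outer loops of SVRG and Katyusha by one coin flip per iteration (see also [7]). They present the resulting methods, L-SVRG and L-Katyusha, as evidence that more randomization helps. We ask how far the exchange can be pushed in the opposite direction:

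*How many coin flips does variance reduction need?*

The difficulty is that the usual analyses require each sample to be independent of the current iterate. A vector in $\mathbb R^d$ has room to encode a short seed completely. Once it does, indices generated from that seed are predictable, and the gradient estimator need not be unbiased.

**Earlier work.** The existing ways to save randomness that we know of still leave a polynomial amount.

- Pairwise independent minibatches [4] cost $O(\log n)$ bits each, but an accelerated method uses about $\sqrt\kappa$ of them.
- Nisan's generator [15] needs a seed at least as long as the memory, which here is at least $d$.
- Jin, Karmarkar, Sidford and Wang [9], the closest work, reuse the samples of an inner solver across the subproblems of an outer method. The reused sequence is still that of a complete stochastic solver, and the outputs are perturbed with fresh noise.

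Analyses valid for every ordering of the data need no randomness, but give bounds such as $O(n\kappa\log\frac1\varepsilon)$ [13]. Cryptographic generators require hardness assumptions and efficiently computable $f_i$.

## 2 Contributions

Fix $\varepsilon,p\in(0,\frac12]$ and a starting point $x^0$. The goal is to find $x$ such that

$$\|x-x^*\|\le\varepsilon\|x^0-x^*\|\quad\text{with probability at least }1-p.\tag{2}$$

Our bounds are expressed through

$$\Lambda:=\ln\frac{16\,n\kappa d\,\ln(2/\varepsilon)}{p}.$$

In the table, $\alpha\in(0,\frac12]$ is arbitrary and constant factors are omitted.

| Method | Oracle | Calls, divided by $\ln(2/\varepsilon)$ | Random bits |
|---|---|---|---|
| Accelerated GD [14] | gradient | $n\sqrt\kappa$ | none |
| L-SVRG [11] | gradient | $n+\kappa$ | $\log n$ per iteration |
| L-Katyusha [11] | gradient | $n+\sqrt{n\kappa}$ | $\log n$ per iteration |
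| Theorem 4.4 | gradient | $(n+\kappa)\Lambda^6$ | $\Lambda^6$ in total |
| Theorem 4.4 | gradient | $(n+\sqrt{n\kappa})(2+\kappa/n)^\alpha\Lambda^6$ | $\Lambda^{O(1/\alpha)}$ in total |
| Theorem 5.3 | gradient, prox | $(n+\sqrt{n\kappa})\Lambda^8$ | $\Lambda^6$ in total |

**An exponential saving.** To our knowledge, these are the first methods to attain the rates of variance reduction with polylogarithmically many random bits. The number of bits depends on $\varepsilon$ only through $\log\log(1/\varepsilon)$. Theorem 5.4 gives the same conclusion for monotone equations.

**The right scale.** Suppose that $\kappa\ge n$ and all parameters are polynomial in $n$. In the oracle model of [21], the worst-case number of bits needed for near-optimal complexity then lies between $(\frac12-o(1))\log_2n$ and $O(\log^6n)$ (Section 6).

**The mechanism.** The minimizer of a subproblem does not depend on the seed used to compute it. If the subproblem is solved accurately and the answer is rounded, the seed can therefore be used again.

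We build a solver entirely out of such subproblems. Acceleration lowers the condition number by a factor $K$, at the price of about $\sqrt K$ subproblems. Each can then be solved on samples that are $K$ times smaller. For polylogarithmic $K$, the work decreases geometrically down the recursion. The random bits of the different levels only add up.

**Borrowed ideas.** The ingredients have the following sources.

- Reusing a seed after randomly shifted rounding is due to Saks and Zhou [18]; see also [8, 9].
- Accelerated proximal outer loops come from [6, 12].
- Subsampled problems with a gradient correction appear in [19].
- Passing from distance to function value through growing regularization is the idea of proxBoost [5].
- Alternating acceleration with sparsification follows the Laplacian solvers of Spielman and Teng [20].

Our contribution is a recursion of this kind for black-box convex sums that needs only pairwise independence, and the bounds on randomness that follow from it.

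**Notation.** We count oracle calls and fair bits in the worst case. Real arithmetic, including the floor function, is exact, and $L,\mu$ are known. For a list $I$ of indices, possibly with repetitions, $f_I$ is the average of the corresponding $f_i$.

We assume that $n$ is a power of two. Appending zero functions and rescaling the others achieves this, leaves $f$ unchanged, and at most doubles $n$ and $L$.

## 3 Recycling a Seed

**Parameters.** For a large absolute constant $a$, put $q=e^{-a\Lambda}$ and $D=(n+1)d$. Let $N$ be the least power of two with $N\ge D/q$, and set

$$\omega=3N\sqrt D\,e^{\Lambda},\qquad \ell=\ln\omega .$$

Then $\omega\ge e^\Lambda/q$, $\omega\ge48n\kappa$ and $\Lambda\le\ell\le(a+4)\Lambda$. Constants in bounds written in terms of $\ell$ do not depend on $a$.

A procedure has **cost $(T,R)$** if it makes at most $T$ oracle calls, reads at most $R$ bits, and fails with probability at most $qT$ on each admissible input.

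All our final methods have $T\le n\kappa(C\ell)^{h+8}\ln(2/\varepsilon)$, with $C$ absolute and $0\le h\le\Lambda/\ln\Lambda$. Hence

$$\ln(T/p)\le\Lambda\big(10+9\ln(C(a+4))\big).$$

We fix $a$ so that the right side is at most $a\Lambda$. Then $qT\le p$, and it remains only to bound costs.

**The algorithm.** Let $A(u;s)$ be a procedure with input $u$ and seed $s$. Suppose that success means returning a point within distance $t(u)$ of a target $\Phi(u)$. The target has at most $D$ coordinates, and the caller knows the tolerance $t(u)$.

> **Algorithm 1: recycled calls to $A$**
>
> Draw $s$ once. On the $j$-th call, with input $u$:
> 1. Draw a fresh $\theta_j$ uniformly from $\{0,\frac1N,\dots,\frac{N-1}N\}$ and put $\eta=3Nt(u)$.
> 2. Return $\operatorname{Round}(A(u;s))$, where $\operatorname{Round}(v)_i=\eta(\lfloor v_i/\eta-\theta_j\rfloor+\theta_j)$. If $\eta=0$, do not round.

We call $\operatorname{Round}(\Phi(u))$ the **ideal answer**. It lies within $3N\sqrt D\,t(u)$ of $\Phi(u)$.

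**Convergence theory.** The first lemma lets us analyze a caller as if it received ideal answers. All lemmas are proved in the supplementary material.

**Lemma 3.1.** *Let $A$ have cost $(T,R)$, and let a caller make at most $M$ adaptive calls to $A$. Suppose that, given ideal answers, the caller makes only admissible calls and has its own cost $(T_0,R_0)$. With recycled calls, the whole procedure has cost*

$$\big(T_0+M(T+1),\ \ R_0+R+M\log_2N\big).$$

The seed length $R$ is not multiplied by $M$.

Most of our targets are minimizers $x_F$ of **subproblems**

$$F(x)=f_I(x)+\tfrac\lambda2\|x\|^2-\langle c,x\rangle+\text{const}.\tag{3}$$

The *size* $m=|I|\le n$ is a power of two, and $\lambda$ is the *weight*. Put $\sigma=\lambda$ if $\lambda>0$, and $\sigma=\mu$ if $F=f$. Every subproblem we create satisfies $(L+\lambda)/\sigma\le e^\Lambda$.

A **solver** receives $F$ and a starting point $w$. It succeeds if it returns a point within $\omega^{-3}\|w-x_F\|$ of $x_F$.

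We recycle solvers with tolerance $t=\omega^{-3}\|\nabla F(w)\|/\sigma$, which costs $m$ oracle calls to compute. The quantity $\|\nabla F(w)\|/\sigma$ lies between $\|w-x_F\|$ and $e^\Lambda\|w-x_F\|$. So this tolerance is valid, and an ideal answer $x$ satisfies

$$\|x-x_F\|\le\omega^{-2}\|w-x_F\|.\tag{4}$$

Any further accuracy costs very few bits.

**Lemma 3.2.** *If $f$ has a solver of cost $(T,R)$ with $T\ge n$, then the accuracy in (2) can be reached at cost $\big(O(T\ln(2/\varepsilon)),\,R+O(\ell^2)\big)$.*

## 4 Frugal SVRG (F-SVRG)

**The algorithm.** The method alternates two reductions. The first increases the weight.

> **Algorithm 2: Accelerate$(F,w,Q)$**
>
> Put $\beta=Q\sigma$, $\tau=(1+Q)^{-1/2}$ and $x=v=w$. Repeat $\lceil16\ell/\tau\rceil$ times:
> 1. $y\leftarrow(x+\tau v)/(1+\tau)$.
> 2. $x\leftarrow$ a recycled solver call on $F+\frac\beta2\|\cdot-y\|^2$, started at $y$.
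> 3. $v\leftarrow(1-\tau)v+\tau y+(x-y)/\tau$.
>
> Return $x$.

The second reduction decreases the size. Label the entries of $I$ by the field with $m$ elements, and fix distinct field elements $e_1,\dots,e_b$. A *sample* is the list

$$S=(I[\xi+\zeta e_1],\dots,I[\xi+\zeta e_b]),$$

where $\xi,\zeta$ are independent and uniform. It costs $2\log_2m$ bits.

> **Algorithm 3: Subsample$(F,w,b)$**
>
> Put $\lambda_j=2^j\lambda$, and let $J$ be the least integer with $\lambda_J\ge L+\lambda$. Repeat $\lceil7\log_2\omega\rceil$ times:
> 1. Compute $\nabla f_I(w)$ and put $x_{-1}=w$.
> 2. For $j=0,\dots,J$, draw a fresh sample $S$. Let $x_j$ be a recycled solver call, started at $w$, on
> $$\widehat F_j(x)=f_S(x)+\langle\nabla f_I(w)-\nabla f_S(w)-c,\,x\rangle+\tfrac\lambda2\|x\|^2+\tfrac{\lambda_j-\lambda}2\|x-x_{j-1}\|^2 .$$
> 3. $w\leftarrow x_J$.
>
> Return $w$.

Apart from the known quadratic and linear terms, $\nabla\widehat F_j$ is the SVRG estimator with reference point $w$. Here "fresh" refers to one execution of the procedure. When the procedure is itself recycled, all its bits are used again.

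Call a subproblem **well sampled** if $m\ge100L/\lambda$. Let $K=\Theta(\ell^6)$ be a power of two, with a sufficiently large constant.

> **Algorithm 4: F-SVRG$(F,w)$, for well sampled $F$**
>
> If $L\le K\lambda$, run accelerated gradient descent to relative accuracy $\omega^{-3}$.
>
> Otherwise run Accelerate$(F,w,K)$. Its solver is Subsample with $b=m/K$, whose solver in turn is F-SVRG.

**Convergence theory.** We first analyze each reduction with ideal answers.

**Lemma 4.1.** *Let $Q\ge1$ and $6(1+Q)\le\omega^2$. With ideal answers, Accelerate is a solver that never fails. It makes $O(\sqrt Q\,\ell)$ calls, on subproblems of size $m$ and weight $\lambda+Q\sigma$.*

In the next lemma, each sample has to be accurate at just one point, which is determined before the sample is drawn. This is why pairwise independence is enough.

**Lemma 4.2.** *Let $\lambda\le2L$, and let $b$ be a power of two with $100L/\lambda\le b\le m$. With ideal answers, Subsample is a solver that fails with probability at most $q$. It makes $O(\ell)$ passes over $I$, draws $O(\ell^2)$ samples, and makes $O(\ell^2)$ calls on well sampled subproblems of size $b$.*

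Combining the two through Lemma 3.1 gives the central estimate.

**Lemma 4.3.** *On well sampled subproblems of size $m$, F-SVRG is a solver of cost $\big(O(m\ell^5),\,O(\ell^6)\big)$.*

For an arbitrary condition number, we put $h$ further layers of acceleration on top.

**Theorem 4.4.** *Let Assumptions 1.1 and 1.2 hold, and put $\rho=2+\kappa/n$. For every integer $1\le h\le\Lambda/\ln\Lambda$, guarantee (2) can be achieved with*

$$(n+\sqrt{n\kappa})(C\Lambda)^{h+5}\ln\tfrac2\varepsilon\ \text{ gradient calls}\quad\text{and}\quad O\big(\Lambda^6+h\Lambda^2\rho^{1/(2h)}\big)\ \text{ bits},$$

*where $C\ge1$ is an absolute constant. In particular, for every $\alpha\in(0,\frac12]$ it can be achieved with*

$$O\big((n+\sqrt{n\kappa})\rho^\alpha\Lambda^6\ln\tfrac2\varepsilon\big)\ \text{ gradient calls}\quad\text{and}\quad O\big(\Lambda^6+\Lambda^3(C\Lambda)^{1/(2\alpha)}\big)\ \text{ bits}.$$

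*Proof.* Put $Q=(100\rho)^{1/h}$. Then $Q\le300\kappa$, so Lemma 4.1 applies. Starting from $f$, nest $h$ copies of Accelerate. The innermost subproblems have weight at least $Q^h\mu\ge100L/n$. They are therefore well sampled, and we solve them by F-SVRG.

By Lemmas 3.1 and 4.1, each layer multiplies the oracle budget by $O(\sqrt Q\,\ell)$ and adds $O(\sqrt Q\,\ell^2)$ bits. Moreover, $nQ^{h/2}=O(n+\sqrt{n\kappa})$ and $\sqrt Q\le10\rho^{1/(2h)}$. Lemmas 4.3 and 3.2 give the first claim.

For the second, take $h=\lceil\alpha\ln\rho/\ln(C\Lambda)\rceil$. This is admissible because $\ln\rho\le\Lambda$ and $\Lambda/\ln\Lambda>2$. It gives $(C\Lambda)^h\le C\Lambda\rho^\alpha$ and $\rho^{1/h}\le(C\Lambda)^{1/\alpha}$. ∎

**Discussion.** The choice $\alpha=\frac12$ gives the rate of L-SVRG, up to the factor $\Lambda^6$, from $O(\Lambda^6)$ bits. The method also keeps the low memory use that motivates [11]. The recursion has depth $O(\Lambda)$, each level stores $O(1)$ vectors, and the samples are stored implicitly.

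## 5 The Optimal Rate

Theorem 4.4 loses a factor $O(\Lambda)$ per layer because each layer runs to convergence. If the outer iteration is a contraction, we can instead round its intermediate iterates. Proximal calls give us a contraction with the accelerated rate.

**The algorithm.** Consider $F=f+\frac\mu2\|\cdot\|^2-\langle c,\cdot\rangle$. Put $k=\lceil10\sqrt{\kappa/n}\rceil$ and

$$\varphi_i(u)=\min_{v}\Big\{f_i(v)+\tfrac L{2k}\|v-u\|^2\Big\}.$$

Each $\varphi_i$ is convex and $(L/k)$-smooth, and its gradient costs one proximal call to $f_i$.

For $z=(x,y_1,\dots,y_n)\in\mathbb R^D$, define $\Gamma(z)=(x^+,y_1^+,\dots,y_n^+)$ by

$$x^+=\arg\min_{v}\Big\{\frac1n\sum_i\varphi_i\big(v+\tfrac kLy_i\big)+\tfrac\mu2\|v\|^2-\langle c,v\rangle+\tfrac{k\mu}2\|v-x\|^2\Big\},\tag{5}$$

$$y_i^+=\nabla\varphi_i\big(x^++\tfrac kLy_i\big).$$

This is a step of the proximal method of multipliers [17]. We use the norm

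$$\|z\|^2=\mu\|x\|^2+\frac1{nL}\sum_i\|y_i\|^2,$$

and we round in the rescaled coordinates that make this norm Euclidean.

**Convergence theory.** The map $\Gamma$ contracts every pair of points.

**Lemma 5.1.** *The map $\Gamma$ is $\frac k{k+1}$-Lipschitz. Its fixed point is $z^*=(x_F,\nabla f_1(x_F),\dots,\nabla f_n(x_F))$.*

Any such map can be iterated along a binary tree, with only two shifts for each level of the tree.

**Lemma 5.2.** *Let $\Gamma$ be a $\frac k{k+1}$-Lipschitz map in dimension at most $D$, with fixed point $z^*$ and $2\le k+1\le\omega$. Put $H=\lceil\log_2(6(k+1)\ell)\rceil$, and let $r$ be known. Suppose that a procedure of cost $(T,R)$, with $T\ge1$, computes $\Gamma(z)$ to within $\omega^{-H-6}r$ whenever $\|z-z^*\|\le r$.*

*Then, from any such $z$, a point within $\omega^{-5}r$ of $z^*$ can be computed at cost $\big(O(k\ell T),\,R+O(\ell^2)\big)$.*

**Theorem 5.3.** *Let Assumptions 1.1 and 1.2 hold. Guarantee (2) can be achieved with*

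$$O\big((n+\sqrt{n\kappa})\Lambda^8\ln\tfrac2\varepsilon\big)\ \text{ gradient and proximal calls}\quad\text{and}\quad O(\Lambda^6)\ \text{ bits}.$$

*Proof.* We first build a solver for $F$. Given $w$, put

$$z^0=(w,\nabla f_1(w),\dots,\nabla f_n(w)),\qquad r=\sqrt{\mu+L}\,\|\nabla F(w)\|/\mu .$$

Then $\|z^0-z^*\|\le r\le\sqrt\mu\,(1+\kappa)^{3/2}\|w-x_F\|$.

Problem (5) has $n$ convex $(L/k)$-smooth components and weight $(k+1)\mu\ge100(L/k)/n$. It is therefore well sampled, and Lemma 4.3 applies with these components in place of the $f_i$.

Let $\|z-z^*\|\le r$, so that $\|x-x^+\|\le2r/\sqrt\mu$. Make $H+4$ recycled calls to F-SVRG on (5). Start the first at $x$ and each later one at the previous answer. By (4), ideal answers end within $2\omega^{-2H-8}r/\sqrt\mu$ of $x^+$. Computing the $y_i^+$ from this point approximates $\Gamma(z)$ to within

$$2\sqrt{1+\kappa}\;\omega^{-2H-8}r\le\omega^{-H-6}r .$$

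Since $H=O(\ell)$, this costs $(O(n\ell^6),O(\ell^6))$.

Lemma 5.2 now returns a point whose $x$-part is within $\omega^{-5}r/\sqrt\mu\le\omega^{-3}\|w-x_F\|$ of $x_F$. We have obtained a solver for $F$ of cost $(O(kn\ell^7),O(\ell^6))$.

Accelerate with $Q=1$ reduces $f$ to $O(\ell)$ problems of the form $F$. Since $kn=O(n+\sqrt{n\kappa})$, Lemmas 3.1 and 3.2 finish the proof. ∎

For monotone equations, which include smooth convex-concave saddle point problems, the rate of randomized variance reduction is $n+\sqrt n\,\kappa$ up to logarithms [1, 16]. We can match it without proximal calls.

**Theorem 5.4.** *Let $G_1,\dots,G_n:\mathbb R^d\to\mathbb R^d$ be monotone and $L$-Lipschitz. Let their average be $\mu$-strongly monotone, with zero $x^*$. Then (2) can be achieved with $O\big((n+\sqrt n\,\kappa)\Lambda^7\ln\frac2\varepsilon\big)$ evaluations of the $G_i$ and $O(\Lambda^5)$ bits.*

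The proof is in Appendix C.3.

**Discussion.** The usual reductions extend Theorem 5.3 beyond strong convexity. Suppose that $\|x^0-x^*\|\le r_0$ and that a function gap $O(\varepsilon)$ is wanted. Adding $\frac\varepsilon{2r_0^2}\|x-x^0\|^2$ to each $f_i$ gives $\widetilde O(n+r_0\sqrt{nL/\varepsilon})$ calls. For nonsmooth $L_0$-Lipschitz convex $f_i$, first pass to Moreau envelopes of smoothness $L_0^2/\varepsilon$. This gives $\widetilde O(n+\sqrt n\,L_0r_0/\varepsilon)$ calls. In both cases the number of bits is polylogarithmic in the problem parameters.

## 6 Some Coins Are Necessary

We use the following consequence of the deterministic lower bound for smooth strongly convex sums in [21]. There are absolute constants $c_0,\kappa_0>0$ such that, for $n\ge2$, $\kappa\ge\kappa_0$ and a suitable dimension polynomial in $n$ and $\kappa$, every deterministic method needs at least $c_0n\sqrt\kappa$ calls in the worst case to reduce the function gap by a factor $\kappa^2$. Each call may return the value, gradient and proximal point of one component.

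**Proposition 6.1.** *For these $n,\kappa,d$ and any $\varepsilon\le\kappa^{-2}$, a method that achieves (2) with $T$ calls and $R$ bits satisfies*

$$2^R(T+n)\ge c_0n\sqrt\kappa .$$

*Proof.* Run the method with every seed, evaluate $f$ at every output, and keep the best. This procedure is deterministic and uses at most $2^R(T+n)$ calls. Some seed succeeds, so the final gap is at most $\kappa\varepsilon^2<\kappa^{-2}$ times the initial one. ∎

For $\kappa\ge n$ and $T\le\sqrt{n\kappa}\,n^{o(1)}$, this gives $R\ge(\frac12-o(1))\log_2n$.

**What remains open.** We have not optimized the powers of $\Lambda$, and we do not claim that the methods are competitive in practice. We do not know whether the dependence on $\log d$ can be removed.

With gradient calls alone and $\kappa\gg n$, Theorem 4.4 makes either the overhead or the number of bits polylogarithmic, while the other carries an arbitrarily small power of $\kappa/n$. We do not know whether both can be polylogarithmic at once. Lemma 5.2 does not apply to Nesterov's iteration, which can be exponentially unstable [3].

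---

# Supplementary Material

## A Auxiliary Lemmas

If $E$ is $\beta$-smooth with minimum $E^*$, then $\|\nabla E\|^2\le2\beta(E-E^*)$. Consequently,

$$\sqrt{E-E^*}\ \text{ is }\ \sqrt{\beta/2}\text{-Lipschitz}.\tag{6}$$

The first lemma is Nesterov's analysis [14] with a relative error in each step.

**Lemma A.1.** *Let $E$ be $\beta$-smooth and $\beta\tau^2$-strongly convex, with $0<\tau\le1$ and minimizer $x_E$. Starting from $x=v=w$, iterate*

$$y=\frac{x+\tau v}{1+\tau},\qquad x^+=y-\frac{\nabla E(y)}\beta+e,\qquad v^+=(1-\tau)v+\tau y+\frac{x^+-y}\tau ,$$

*where $\|e\|\le\frac{\tau^2}6\|y-x_E\|$. After $j$ steps,*

$$\|x-x_E\|\le\frac{\sqrt2}\tau\exp(-j\tau/4)\,\|w-x_E\|.$$

*Proof.* Put $V=E(x)-E^*+\frac{\beta\tau^2}2\|v-x_E\|^2$, $g=\nabla E(y)$ and $u=(1-\tau)v+\tau y$.

First suppose that $e=0$. Then $E(x^+)\le E(y)-\|g\|^2/(2\beta)$ and $v^+=u-g/(\beta\tau)$. Hence

$$V^+\le E(y)-E^*+\tfrac{\beta\tau^2}2\|u-x_E\|^2-\tau\langle g,u-x_E\rangle .$$

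Since $\tau(v-y)=y-x$, the last term equals $\tau\langle g,x_E-y\rangle+(1-\tau)\langle g,x-y\rangle$. By strong convexity, this is at most

$$\tau\big(E^*-E(y)-\tfrac{\beta\tau^2}2\|y-x_E\|^2\big)+(1-\tau)\big(E(x)-E(y)\big).$$

Also $\|u-x_E\|^2\le(1-\tau)\|v-x_E\|^2+\tau\|y-x_E\|^2$. Together these give $V^+\le(1-\tau)V$.

An error $e$ moves $x^+$ by $e$ and $v^+$ by $e/\tau$. By (6), it changes $\sqrt{V^+}$ by at most $\sqrt\beta\,\|e\|$. Both $x$ and $v$, and therefore $y$, lie within $\sqrt{2V/\beta}\,/\tau$ of $x_E$. Thus

$$\sqrt{V^+}\le\Big(1-\frac\tau2+\frac{\sqrt2\,\tau}6\Big)\sqrt V\le\Big(1-\frac\tau4\Big)\sqrt V .$$

Initially $V\le\beta\|w-x_E\|^2$, and the claim follows. ∎

**Lemma A.2.** *Let $S$ be a sample of size $b$ from $I$. For fixed vectors $g_i$, with averages $g_S$ and $g_I$,*

$$\mathbb E\|g_S-g_I\|^2\le\frac1{bm}\sum_{i\in I}\|g_i\|^2 .$$

*Proof.* For $j\ne j'$, the map $(\xi,\zeta)\mapsto(\xi+\zeta e_j,\xi+\zeta e_{j'})$ is a bijection. So the sampled positions are uniform and pairwise independent, and the cross terms in the variance vanish. ∎

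**Lemma A.3.** *For a subproblem (3) with minimum $F^*$, and any points $z,w$,*

$$\frac1m\sum_{i\in I}\|\nabla f_i(z)-\nabla f_i(w)\|^2\le4L\big(F(z)-F^*+F(w)-F^*\big).$$

*Proof.* Convexity and smoothness give

$$\|\nabla f_i(x)-\nabla f_i(x_F)\|^2\le2L\big(f_i(x)-f_i(x_F)-\langle\nabla f_i(x_F),x-x_F\rangle\big).$$

The average of the right side is at most $2L(F(x)-F^*)$, because $F-f_I$ is convex and $\nabla F(x_F)=0$. Apply this at $z$ and at $w$, and use $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$. ∎

## B Proofs for Algorithms 1–4

### B.1 Proof of Lemma 3.1

Run the caller twice with the same own bits and the same shifts, once with ideal answers and once with recycled answers. Let $u_j$ be the $j$-th input in the ideal run. It is determined by the caller's input, its own bits and $\theta_1,\dots,\theta_{j-1}$. It is therefore independent of $(s,\theta_j)$.

Consider two bad events for each $j$.

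1. The point $A(u_j;s)$ is farther than $t(u_j)$ from $\Phi(u_j)$. Since $u_j$ is admissible and independent of $s$, this has probability at most $qT$.

2. The $j$-th rounding map is not constant on the ball of radius $t=t(u_j)$ around $\Phi(u_j)$. This is impossible if $t=0$, so let $t>0$. In each coordinate, the map jumps only on $\eta(\mathbb Z+\theta_j)$. As $\theta_j$ varies, these sets partition $3t\mathbb Z$. An interval of length $2t$ contains at most one point of $3t\mathbb Z$, so each coordinate excludes at most one shift. The event has probability at most $D/N\le q$.

If no bad event occurs, induction on $j$ shows that the two runs have identical inputs and answers. The failure probability is thus at most $qT_0+M(qT+q)$.

The bits used are those of the caller, one seed $s$, and $M$ shifts. The number of oracle calls is at most $T_0+MT$. ∎

### B.2 Proof of Lemma 3.2

Put $\delta_j=\omega^{-2-2^j}$. The given solver $A_0$ has relative accuracy $\delta_0$.

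Let $A_{j+1}$ make two recycled calls to $A_j$, with the second started at the answer to the first. A call started at $w$ uses tolerance $\delta_j\|\nabla f(w)\|/\mu$. As in (4), each ideal answer multiplies the distance to $x^*$ by at most $\omega\delta_j$. So $A_{j+1}$ has relative accuracy $(\omega\delta_j)^2=\delta_{j+1}$.

By Lemma 3.1, the costs satisfy

$$T_{j+1}=2(T_j+n+1),\qquad R_{j+1}=R_j+2\log_2N .$$

The first $j$ with $\delta_j\le\varepsilon$ has $2^j=O(\ln(2/\varepsilon))$. Hence $j=O(\ell)$, and the claim follows. ∎

### B.3 Proof of Lemma 4.1

The Moreau envelope $E(y)=\min_x\{F(x)+\frac\beta2\|x-y\|^2\}$ is $\beta$-smooth and has minimizer $x_F$. It is strongly convex with constant $\sigma\beta/(\sigma+\beta)=\beta\tau^2$.

The exact solution in step 2 of Algorithm 2 is $y-\nabla E(y)/\beta$. By (4), the error of an ideal answer is at most

$$\omega^{-2}\|\nabla E(y)\|/\beta\le\omega^{-2}\|y-x_F\|\le\tfrac{\tau^2}6\|y-x_F\|.$$

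Lemma A.1 bounds the final relative error by $(\sqrt2/\tau)\,\omega^{-4}\le\omega^{-3}$. ∎

### B.4 Proof of Lemma 4.2

Consider one repetition. Condition on its starting point $w$, and put $\Delta=F(w)-F^*$. Define

$$F_j=F+\tfrac{\lambda_j-\lambda}2\|\cdot-x_{j-1}\|^2,\qquad z_j=\arg\min F_j,\qquad \hat z_j=\arg\min\widehat F_j,$$

and let $u_j=\Delta+\mathbb E[F(z_j)-F^*]$. Since $F_0=F$, we have $u_0=\Delta$.

**Error of one stage.** The point $z_j$ is determined before the $j$-th sample $S$ is drawn. Since $\nabla F_j(z_j)=0$,

$$\nabla\widehat F_j(z_j)=\big(\nabla f_S(z_j)-\nabla f_S(w)\big)-\big(\nabla f_I(z_j)-\nabla f_I(w)\big).$$

The function $\widehat F_j$ is $\lambda_j$-strongly convex for every $S$. Lemmas A.2 and A.3 therefore give

$$\mathbb E\|\hat z_j-z_j\|^2\le\frac{4Lu_j}{b\lambda_j^2}.$$

By (4),

$$\|x_j-z_j\|\le(1+\omega^{-2})\|\hat z_j-z_j\|+\omega^{-2}\|w-z_j\|.$$

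Strong convexity of $F$ gives $\mathbb E\|w-z_j\|^2\le4u_j/\lambda$. Hence

$$\mathbb E\|x_j-z_j\|^2\le\frac{9Lu_j}{b\lambda_j^2}+\frac{8u_j}{\omega^4\lambda}\le\frac{10Lu_j}{b\lambda_j^2}.$$

For the last step, note that $\lambda_j\le2(L+\lambda)\le6L$, $b\le n$ and $\lambda\ge100L/n$. These imply $L\lambda/(b\lambda_j^2)\ge n^{-2}\ge8\omega^{-4}$.

Using $b\ge100L/\lambda$, we conclude that

$$\lambda_j\,\mathbb E\|x_j-z_j\|^2\le\frac{2^{-j}}{10}\,u_j.\tag{7}$$

**From distance to function value.** For $j<J$,

$$F(z_{j+1})\le F_{j+1}(z_{j+1})\le F_{j+1}(z_j)\le F(z_j)+\lambda_j\|z_j-x_j\|^2 .$$

By (7), $u_{j+1}\le(1+2^{-j}/10)\,u_j$.

At the last stage, (6) and $\lambda_J\ge L+\lambda$ give

$$F(x_J)-F^*\le2\big(F(z_J)-F^*\big)+\lambda_J\|x_J-z_J\|^2.$$

Taking expectations and using (7) once more,

$$\mathbb E[F(x_J)-F^*]\le2\Big(\prod_{j=0}^J\big(1+\tfrac{2^{-j}}{10}\big)-1\Big)\Delta\le2(e^{1/5}-1)\Delta\le\frac\Delta2 .$$

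**Conclusion.** After all repetitions, the expected squared distance to $x_F$ is at most $\omega^{-7}e^\Lambda$ times its initial value. By Markov's inequality, the relative error exceeds $\omega^{-3}$ with probability at most $e^\Lambda/\omega\le q$.

The counts follow from $J=O(\ell)$. Each $\widehat F_j$ is well sampled because $b\ge100L/\lambda_j$. ∎

### B.5 Proof of Lemma 4.3

We bound the cost $(T(m),R(m))$ by induction on $m$.

If $L\le K\lambda$, apply Lemma A.1 to $E=F$, with $\beta=L+\lambda$, $\tau^2=\lambda/\beta$ and no errors. This gives a deterministic solver with $O(\sqrt K\,\ell m)$ oracle calls. This case includes every well sampled subproblem with $m\le100K$.

Otherwise $100K<m\le n$, so Lemma 4.1 applies with $Q=K$. Its subproblems have weight $\lambda'=(K+1)\lambda\le2L$, and

$$b=\frac mK\ge\frac{100L}{K\lambda}\ge\frac{100L}{\lambda'}.$$

Thus Lemma 4.2 applies to them. By Lemma 3.1, Subsample has cost

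$$\Big(O(\ell m)+O(\ell^2)\big(T(\tfrac mK)+\tfrac mK\big),\ \ R(\tfrac mK)+O(\ell^3)\Big).$$

Now apply Lemma 3.1 to Accelerate. For an absolute constant $C_1$, large enough to cover the deterministic case too,

$$T(m)\le C_1\sqrt K\,\ell^2m+C_1\sqrt K\,\ell^3\big(T(\tfrac mK)+\tfrac mK\big),$$

$$R(m)\le R(\tfrac mK)+O(\ell^3+\sqrt K\,\ell^2).$$

Let $K$ be the least power of two with $\sqrt K\ge2C_1\ell^3$. The first inequality becomes

$$\frac{T(m)}m\le C_1\sqrt K\,\ell^2+\frac12\Big(\frac{T(m/K)}{m/K}+1\Big).$$

Induction gives $T(m)\le(2C_1\sqrt K\,\ell^2+1)\,m=O(\ell^5m)$.

Each level adds $O(\ell^5)$ bits, and there are at most $\log_2n=O(\ell)$ levels. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

By the optimality conditions for (5) and for the $\varphi_i$, the point $\Gamma(z)$ is characterized by

$$k\mu(x^+-x)+\mu x^+-c+\frac1n\sum_iy_i^+=0,\qquad y_i^+=\nabla f_i\Big(x^+-\frac kL(y_i^+-y_i)\Big).$$

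These equations show that $z^*$ is fixed.

Let $\delta$ denote the difference between corresponding quantities for two inputs. The first equation gives

$$(k+1)\mu\|\delta x^+\|^2+\frac1n\sum_i\langle\delta y_i^+,\delta x^+\rangle=k\mu\langle\delta x,\delta x^+\rangle .$$

Cocoercivity of $\nabla f_i$, applied to the second equation, gives

$$\langle\delta y_i^+,\delta x^+\rangle\ge\frac{k+1}L\|\delta y_i^+\|^2-\frac kL\langle\delta y_i,\delta y_i^+\rangle .$$

Substituting yields $(k+1)\|\delta z^+\|^2\le k\langle\delta z,\delta z^+\rangle$ in the weighted inner product. The Cauchy–Schwarz inequality finishes the proof. ∎

### C.2 Proof of Lemma 5.2

Put $t_j=\omega^{j-H-6}r$, and call $z$ admissible if $\|z-z^*\|\le r$. For $0\le j\le H$, we construct a procedure $A_j$ that computes the iterate $\Gamma^{2^j}(z)$ to within $t_j$ on admissible inputs. The procedure $A_0$ is given.

Let $A_{j+1}$ make two successive recycled calls to $A_j$, with tolerance $t_j$. Each ideal answer has error at most $3N\sqrt D\,t_j\le t_{j+1}/2$. The first answer is admissible, because its distance to $z^*$ is at most

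$$\frac k{k+1}\,r+\frac r\omega\le r .$$

Since $\Gamma$ is nonexpansive, the total error after the two calls is at most $t_{j+1}$.

By Lemma 3.1, $T_{j+1}=2(T_j+1)$ and $R_{j+1}=R_j+2\log_2N$. As $2^H=O(k\ell)$ and $H=O(\ell)$, the procedure $A_H$ has the stated cost. On success, its output is within

$$t_H+\exp\big(-2^H/(k+1)\big)\,r\le2\omega^{-6}r\le\omega^{-5}r$$

of $z^*$. ∎

### C.3 Proof of Theorem 5.4

A subproblem now asks for the zero $x_F$ of $F(x)=G_I(x)+\lambda x-c$. Section 3 applies with $F(w)$ in place of $\nabla F(w)$. Call $F$ well sampled if $m\ge100(L/\lambda)^2$.

**A solver for well sampled subproblems.** Let $K=\Theta(\ell^2)$ be a power of two.

If $L\le K\lambda$, iterate $x\leftarrow x-\lambda F(x)/(L+\lambda)^2$. Each step multiplies the squared error by at most $1-(K+1)^{-2}$, so $O(K^2\ell)$ passes suffice.

Otherwise $m>100K^2$. Repeatedly replace the current point $y$ by a recycled call on $F'=F+K\lambda(\cdot-y)$, started at $y$. With ideal answers, each step multiplies the distance to $x_F$ by at most

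$$\frac K{K+1}+2\omega^{-2}\le1-\frac1{2(K+1)}.$$

So $O(K\ell)$ calls suffice.

The subproblem $F'$ has weight $\lambda'=(K+1)\lambda$. To solve it from $w$, draw a sample $S$ of size $b=m/K^2\ge100(L/\lambda')^2$. Form the well sampled subproblem

$$\widehat F(x)=F'(x)+(G_S-G_I)(x)-(G_S-G_I)(w).$$

Strong monotonicity and Lemma A.2 give

$$\mathbb E\|x_{\widehat F}-x_{F'}\|^2\le\frac{L^2}{b\lambda'^2}\|w-x_{F'}\|^2\le\frac1{100}\|w-x_{F'}\|^2 .$$

By (4), replacing $w$ with an ideal answer for $\widehat F$, started at $w$, at least halves the expected squared error. By Markov's inequality, $O(\ell)$ repetitions give a solver that fails with probability at most $q$.

Solve each $\widehat F$ recursively. Two applications of Lemma 3.1 give

$$T(m)\le C_2(K^2\ell+K\ell^2)m+C_2K\ell^2\big(T(\tfrac m{K^2})+\tfrac m{K^2}\big),\qquad R(m)\le R(\tfrac m{K^2})+O(K\ell^2).$$

With $K\ge2C_2\ell^2$, the induction of Appendix B.5 yields cost $(O(m\ell^5),O(\ell^5))$.

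**The outer iteration.** Let $G$ be the average of the $G_i$, and put $k=\lceil10\kappa/\sqrt n\rceil$. Let $\Gamma(x)$ be the zero of $G+k\mu(\cdot-x)$. By strong monotonicity, $\Gamma$ is $\frac k{k+1}$-Lipschitz with fixed point $x^*$. Evaluating it is a well sampled subproblem.

Given $w$, put $r=\|G(w)\|/\mu$, so that $\|w-x^*\|\le r\le\kappa\|w-x^*\|$. If $\|x-x^*\|\le r$, then $H+4$ successive recycled calls, started from $x$, compute $\Gamma(x)$ to within $2\omega^{-2H-8}r\le\omega^{-H-6}r$. This costs $(O(n\ell^6),O(\ell^5))$.

Lemma 5.2 gives a solver for $G$ of cost $(O(kn\ell^7),O(\ell^5))$. Since $kn=O(n+\sqrt n\,\kappa)$, Lemma 3.2 completes the proof. ∎
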